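# A short proof of the optimality conditions for infinite horizon control of the two-dimensional Navier–Stokes equations, with a correction for the $L^1$ ball

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
We give a short proof of the optimality conditions of Casas and Kunisch for sparse infinite horizon tracking of planar Navier–Stokes flow, assuming that the cost is finite. First order conditions are proved for bounded, closed, convex control sets containing zero. One argument gives the second order conditions for the balls of $L^1$, $L^2$ and $L^\infty$. As in the original work, a positive Tikhonov parameter is required for sufficiency, and for constraints in $L^\sigma$ with $\sigma<2$. For the $L^1$ ball the original necessary condition lacks a curvature term. We prove the corrected condition and show by an example that the term cannot be dropped.

**KEYWORDS**
Infinite horizon, Navier–Stokes equations, second order conditions, sparse controls, curvature of norm constraints.

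**AMS CLASSIFICATION**
49K20, 35Q30, 49J52

## 1. Introduction

We study the problem

$$\text{(P)}\qquad \min_{u(t)\in\mathbf K\text{ for a.a. }t\in I} J(u)=F(u)+\beta j(u),\qquad I=(0,\infty),$$

with

$$F(u)=\frac12\int_I\|y_u-y_d\|^2_{\mathbf L^2(\Omega)}\,dt+\frac\alpha2\int_I\|u\|^2_{\mathbf L^2(\omega)}\,dt,\qquad j(u)=\int_I\|u\|_{\mathbf L^2(\omega)}\,dt.$$

The velocity $y_u$ is determined by

$$\begin{cases}\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla\mathfrak p=f_0+\chi_\omega u,\quad \operatorname{div}y=0&\text{in }Q=\Omega\times I,\\ y=0\text{ on }\partial\Omega\times I,\qquad y(0)=y_0.\end{cases}\tag{1}$$

Here $\nu>0$, $\Omega\subset\mathbb R^2$ is a bounded $C^3$ domain, and $\omega\subset\Omega$ has positive measure. The set $\mathbf K\subset\mathbf L^\sigma(\omega)$, $1\le\sigma\le\infty$, is bounded, closed and convex. The remaining hypotheses are (3) and (8).

The main result of Casas and Kunisch [10] is a system of optimality conditions for (P). It consists of a first order condition for general $\mathbf K$ (Theorem 3.5 there) and of necessary and sufficient second order conditions for balls with $\sigma=1,2,\infty$ (Theorems 4.6, 4.7, 4.11, 4.15 and 4.16). All our references to [10] are to the version dated June 12, 2024.

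Theorems 3.3 and 4.2 below contain these statements, with one unavoidable exception: **the necessary condition for $\sigma=1$ is false as stated in [10, Theorem 4.11].** For vector-valued functions the $L^1$ ball is curved, and its curvature has to enter the condition. We prove the corrected version and give a counterexample to the original one. The sufficient condition of [10] for $\sigma=1$ is true, and we obtain it from a weaker hypothesis.

The proof is shorter than the one in [10] for three reasons.

First, the nonlinearity is quadratic, so the energy inequality gives a second order expansion of $F$ in $L^2$ at the reference control. This replaces the smoothness of the control-to-state map in a sum of maximal regularity spaces, the $L^q(I;\mathbf W^{2,4}(\Omega))$ theory of the adjoint equation, and the continuity of $F''$.

Second, one curve of admissible controls serves all three balls. It is obtained by scaling a slightly truncated ray back into the ball. In [10] each ball has its own construction, followed by two further approximations.

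Third, the nonsmooth cost and the constraint contribute nonnegative terms of the same form. Both are estimated by one identity for Hilbert norms, with no need for Egorov sets or auxiliary Lagrangians.

We next comment on earlier work. Second order conditions for Navier–Stokes control on finite horizons appear in [17,18]. The energy space on the half line is used for a stabilization problem in [4]. We take the splitting of the state into a Stokes part and a finite energy part from [7,10], and the second variation of $j$ from [5]. For scalar controls, the $L^1$ ball was treated in [8] and the $L^2$ ball in [9]; see also the recent papers [6,11].

Curvature terms are classical [2]. The general scheme that we follow is also known: a Taylor expansion at one point, a recovery sequence for necessity, and a weak lower limit for sufficiency. See Christof and Wachsmuth [12] and, for sparse control, [3]. The idea of obtaining second variations of integral functionals from those of their integrands goes back at least to [14,15]. Our contribution is the direct realization of this scheme for (P), together with the correction. No result of [10] is used in the proofs.

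Section 2 treats the state equation. Section 3 contains the expansion of $F$ and the first order conditions. The second order conditions and the counterexample are in Section 4. Two lemmas on the state equation are proved in the Appendix. We do not revisit the existence of minimizers or the finer regularity results of [10], which our argument does not need.

**Notation**

Vectors in $\mathbb R^2$ carry the Euclidean norm $|\cdot|$. We put $E=\mathbf L^2(\omega)$ and $X=L^2(I;E)$, and $\|\cdot\|$ is the norm of $X$. Let $\mathbf W_s$ be the space of divergence free fields in $\mathbf W^{1,s}_0(\Omega)$, let $\mathbf V=\mathbf W_2$, and let $\mathbf H$ be the closure of $\mathbf V$ in $\mathbf L^2(\Omega)$. The Stokes operator $A$ has domain $\mathbf H^2(\Omega)\cap\mathbf V$; see [16]. We set

$$\mathbf W(I)=L^2(I;\mathbf V)\cap H^1(I;\mathbf V'),\qquad \mathbf V^{2,1}(I)=L^2(I;D(A))\cap H^1(I;\mathbf H),$$

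and $\|w\|_{2,4}=\|w\|_{\mathbf L^2(Q)}+\|w\|_{\mathbf L^4(Q)}$. Ladyzhenskaya's inequality

$$\|w\|_{L^4(\Omega)}^2\le C\|w\|_{L^2(\Omega)}\|w\|_{H^1(\Omega)}\tag{2}$$

gives the embeddings $\mathbf W(I)\subset L^\infty(I;\mathbf H)\cap L^2(I;\mathbf V)\subset\mathbf L^4(Q)$. Terms with the factor $\beta$ are omitted when $\beta=0$.

## 2. Analysis of the state equation

We assume

$$\tfrac43\le p<2,\quad 8\le q<\infty,\quad f_0\in L^4(I;\mathbf W^{-1,p}(\Omega)),\quad y_0\in\mathbf H+\mathbf B_{p,q}.\tag{3}$$

Here $\mathbf B_{p,q}=(\mathbf W_{p'}',\mathbf W_p)_{1-1/q,q}$ is the space of initial values of functions in $L^q(0,1;\mathbf W_p)\cap W^{1,q}(0,1;\mathbf W_{p'}')$; see [1, III.4.10]. These assumptions include the data admitted in [10].

For $a,b\in\mathbf L^4(\Omega)$ and $\psi\in\mathbf V$ we define the symmetrized convection term

$$\langle B(a,b),\psi\rangle=-\frac12\int_\Omega\big[(a\cdot\nabla)\psi\cdot b+(b\cdot\nabla)\psi\cdot a\big]\,dx .$$

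It satisfies

$$\|B(a,b)\|_{\mathbf V'}\le\|a\|_{\mathbf L^4(\Omega)}\|b\|_{\mathbf L^4(\Omega)},\qquad \langle B(w,w),w\rangle=0\quad\forall w\in\mathbf V.\tag{4}$$

**Definition 2.1.** A function $y\in L^4(I;\mathbf L^4(\Omega)\cap\mathbf H)$ solves (1) if, for every eigenfunction $\psi$ of $A$, the function $(y,\psi)$ is locally absolutely continuous on $[0,\infty)$, has initial value $\langle y_0,\psi\rangle$, and satisfies

$$\frac{d}{dt}(y,\psi)+\nu(y,A\psi)+\langle B(y,y),\psi\rangle=\langle f_0+\chi_\omega u,\psi\rangle.\tag{5}$$

The states of [10] lie in $\mathbf W(I)+L^4(I;\mathbf W_p)\subset\mathbf L^4(Q)$, so they are solutions in this sense. By the next theorem they coincide with ours.

**Theorem 2.2.** *Under (3), system (1) has a unique solution $y_u$ for every $u\in X$. The difference of two states belongs to $\mathbf W(I)$.*

The proof rests on two lemmas, which are proved in the Appendix.

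**Lemma 2.3.** *The Stokes problem, obtained from (5) by deleting $B$ and $u$, has a solution $y_S\in L^4(I;\mathbf L^4(\Omega)\cap\mathbf H)$.*

**Lemma 2.4.** *Let $a\in\mathbf L^4(Q)$, $g\in L^2(I;\mathbf V')$ and $\theta\in\{0,1\}$. The problem*

$$w'+\nu Aw+2B(a,w)+\theta B(w,w)=g,\qquad w(0)=0,\tag{6}$$

*has a unique solution $w\in\mathbf W(I)$. Moreover, $\|w\|_{2,4}\le C\|g\|_{L^2(I;\mathbf V')}$ with $C$ independent of $g$. If $\theta=0$, such a bound also holds for $\|w\|_{\mathbf W(I)}$.*

**Proof of Theorem 2.2.** Let $w$ solve (6) with $a=y_S$, $\theta=1$ and $g=\chi_\omega u-B(y_S,y_S)$. Then $y_S+w$ solves (1).

Conversely, let $y$ solve (1). In the eigenbasis of $A$, the function $y-y_S$ has the same coefficients as the solution of (6) with $a=0$, $\theta=0$ and $g=\chi_\omega u-B(y,y)$. Hence $y-y_S\in\mathbf W(I)$. It solves the same equation as $w$, so it equals $w$. □

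Fix $\bar u\in X$ and put $\bar y=y_{\bar u}$ and $Lz=z'+\nu Az+2B(\bar y,z)$. For $v\in X$ let $z_v\in\mathbf W(I)$ solve $Lz_v=\chi_\omega v$, $z_v(0)=0$. The difference $w=y_{\bar u+v}-\bar y$ satisfies

$$Lw+B(w,w)=\chi_\omega v,\qquad L(w-z_v)=-B(w,w).$$

Thus Lemma 2.4 and (4) give

$$\|w\|_{2,4}+\|z_v\|_{2,4}\le C\|v\|,\qquad \|w-z_v\|_{2,4}\le C\|v\|^2.\tag{7}$$

## 3. Analysis of problem (P)

From now on we also assume

$$\alpha,\beta\ge0,\quad\alpha+\beta>0,\quad\alpha>0\text{ if }\sigma<2,\quad0\in\mathbf K,\quad y_d\in\mathbf L^2(Q),\quad F(0)<\infty.\tag{8}$$

By Theorem 2.2, $F$ is finite either everywhere on $X$ or nowhere. The last condition therefore only says that the cost is finite, as it is taken to be in [10].

Let $\mathbf S=X\cap L^1(I;E)$ if $\beta>0$, and $\mathbf S=X$ otherwise. The control space and the admissible set of [10] are

$$\mathbf U=\mathbf S\cap L^\infty(I;\mathbf L^\sigma(\omega)),\qquad \mathbf U_{\rm ad}=\{u\in\mathbf U:u(t)\in\mathbf K\text{ for a.a. }t\}.$$

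**Lemma 3.1.** *There is a unique $\bar\varphi\in\mathbf V^{2,1}(I)$ which, together with a pressure $\pi$, satisfies*

$$-\partial_t\bar\varphi-\nu\Delta\bar\varphi-(\bar y\cdot\nabla)\bar\varphi-(\nabla\bar\varphi)^T\bar y+\nabla\pi=\bar y-y_d\quad\text{in }Q.\tag{9}$$

*Moreover, $\|\bar\varphi(t)\|_{\mathbf V}\to0$ as $t\to\infty$, and*

$$\int_I\langle Lz,\bar\varphi\rangle\,dt=\int_Q(\bar y-y_d)\cdot z\,dx\,dt\qquad\forall z\in\mathbf W(I)\text{ with }z(0)=0.\tag{10}$$

**Proof.** Let $\varphi_n$ be the Galerkin solution of (9) on $(0,n)$ in the span of the first $n$ eigenfunctions, with $\varphi_n=0$ on $[n,\infty)$. Test with $A\varphi_n$, apply (2) to $\nabla\varphi_n$, and use Young's inequality. This gives

$$-\frac d{dt}\|\varphi_n\|_{\mathbf V}^2+\nu\|A\varphi_n\|_{\mathbf H}^2\le C\|\bar y-y_d\|^2_{\mathbf L^2(\Omega)}+C\|\bar y\|^4_{\mathbf L^4(\Omega)}\|\varphi_n\|^2_{\mathbf V}.$$

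Since $\bar y\in\mathbf L^4(Q)$, Gronwall's lemma bounds $\varphi_n$ in $L^\infty(I;\mathbf V)\cap L^2(I;D(A))$. Then $\nabla\varphi_n$ is bounded in $L^4(Q)$, and the equation bounds $\varphi_n'$ in $L^2(I;\mathbf H)$. A weak limit point in $\mathbf V^{2,1}(I)$ solves the linear equation (9).

The functions $\|\bar\varphi\|^2_{\mathbf V}$ and $(z,\bar\varphi)$ belong to $W^{1,1}(I)$, so they vanish at infinity. Integration by parts now gives (10). This identity determines $\bar\varphi$, because $Lz$ ranges over all of $L^2(I;\mathbf V')$. □

For $v\in X$ we define

$$\Psi(v)=\int_Q\big[|z_v|^2+2(z_v\cdot\nabla)\bar\varphi\cdot z_v\big]\,dx\,dt,$$

$$F'(\bar u)v=(\bar\varphi+\alpha\bar u,v)_X,\qquad F''(\bar u)v^2=\Psi(v)+\alpha\|v\|^2.$$

**Theorem 3.2.** *The quadratic form $\Psi$ is continuous and weakly sequentially lower semicontinuous on $X$, and*

$$\Big|F(\bar u+v)-F(\bar u)-F'(\bar u)v-\tfrac12F''(\bar u)v^2\Big|\le C\|v\|^3\qquad\forall v\in X.\tag{11}$$

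**Proof.** Let $w=y_{\bar u+v}-\bar y$. Expanding the squares and using (10) with $z=w$, we obtain the exact formula

$$F(\bar u+v)-F(\bar u)=F'(\bar u)v+\frac\alpha2\|v\|^2+\frac12\int_Q\big[|w|^2+2(w\cdot\nabla)\bar\varphi\cdot w\big]\,dx\,dt.$$

As $\nabla\bar\varphi\in L^2(Q)$, the integral is a bounded quadratic form of $w$ for the norm $\|\cdot\|_{2,4}$. Hence (7) gives (11) and the continuity of $\Psi$.

Let $v_k\rightharpoonup v$ in $X$. Then $z_{v_k}\rightharpoonup z_v$ in $\mathbf W(I)$. By the Aubin–Lions lemma, the convergence is strong in $\mathbf L^2(\Omega\times(0,T))$ for every finite $T$. The products $z_{v_k}\otimes z_{v_k}$ are thus bounded in $L^2(Q)$ and converge locally in $L^1$ to $z_v\otimes z_v$. So they converge weakly in $L^2(Q)$, and the second term of $\Psi(v_k)$ converges. The first term is weakly lower semicontinuous. □

We call $\bar u\in\mathbf U_{\rm ad}$ *stationary* if there is a measurable $\bar\lambda:I\to E$ such that, for almost all $t$,

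$$\|\bar\lambda(t)\|_E\le1,\qquad(\bar\lambda(t),\bar u(t))_E=\|\bar u(t)\|_E,\tag{12}$$

$$\big(\bar\varphi(t)+\alpha\bar u(t)+\beta\bar\lambda(t),\,v-\bar u(t)\big)_E\ge0\qquad\forall v\in\mathbf K\cap E.\tag{13}$$

Condition (12) is the pointwise form of $\bar\lambda\in\partial j(\bar u)$.

**Theorem 3.3.** *Under (3) and (8), every local minimizer of (P) in $\mathbf U$ is stationary.*

**Proof.** Put $d=\bar\varphi+\alpha\bar u$. By (11) and the convexity of $j$,

$$(d,u-\bar u)_X+\beta j(u)-\beta j(\bar u)\ge0\qquad\forall u\in\mathbf U_{\rm ad}.$$

Take $u(t)=v$ on an arbitrary set of finite measure and $u(t)=\bar u(t)$ elsewhere. Let $v$ run through a countable $E$-dense subset of $\mathbf K\cap E$. It follows that, for almost all $t$, $\bar u(t)$ minimizes $(d(t),v)_E+\beta\|v\|_E$ over $\mathbf K\cap E$.

If $\bar u(t)\ne0$, differentiation gives (13) with $\bar\lambda(t)=\bar u(t)/\|\bar u(t)\|_E$. If $\bar u(t)=0$ and $\beta=0$, take $\bar\lambda(t)=0$.

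In the remaining case, $(d(t),v)_E+\beta\|v\|_E\ge0$ on the closed convex cone generated by $\mathbf K\cap E$. Define $\beta\bar\lambda(t)$ as the projection of $-d(t)$ onto this cone; it is measurable in $t$. Then $(d(t)+\beta\bar\lambda(t),v)_E\ge0$ on the cone, which gives (13). Equality holds for $v=\bar\lambda(t)$, so

$$\beta\|\bar\lambda(t)\|_E^2=-(d(t),\bar\lambda(t))_E\le\beta\|\bar\lambda(t)\|_E.$$

This proves (12). □

**Corollary 3.4.** *Let $\bar u$ be stationary. For almost all $t$ the following hold.*

(i) *If $\bar u(t)\ne0$, then $\alpha\|\bar u(t)\|_E+\beta\le\|\bar\varphi(t)\|_E$.*

(ii) *If $\bar u(t)=0$ and $\mathbf K$ is a ball of positive radius about zero, then $\beta\bar\lambda(t)=-\bar\varphi(t)$ in $\omega$.*

*In particular, if $\beta>0$, then $\bar u$ vanishes after a finite time.*

**Proof.** In (13) take $v=0$ for (i), and all $v$ with small supremum norm for (ii). The last assertion follows from (i) and the decay of $\bar\varphi$. □

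## 4. Second order analysis for three choices of K

In this section $\mathbf K=\{v:\|v\|_{\mathbf L^\sigma(\omega)}\le\gamma\}$, with $\gamma>0$ and $\sigma\in\{1,2,\infty\}$.

### 4.1. The common argument

Let $\bar u$ be stationary and put $\bar\xi=-(\bar\varphi+\alpha\bar u+\beta\bar\lambda)$. Corollary 3.4 gives $\beta\|\bar\lambda(t)\|_E\le\|\bar\varphi(t)\|_E$, so $\beta\bar\lambda$ and $\bar\xi$ belong to $X$.

The following table writes the constraint as $N(u)\le\gamma$ a.e., defines a multiplier $\bar\mu$, and identifies $X$ with a space $L^2(M;Y)$.

| $\sigma$ | $N(u)$ | $\bar\mu$ | $M$ | $Y$ |
|---|---|---|---|---|
| $1$ | $\Vert u(t)\Vert_{\mathbf L^1(\omega)}$ | $\Vert\bar\xi(t)\Vert_{\mathbf L^\infty(\omega)}$ | $\omega\times I$ | $\mathbb R^2$ |
| $2$ | $\Vert u(t)\Vert_E$ | $\Vert\bar\xi(t)\Vert_E$ | $I$ | $E$ |
| $\infty$ | $\vert u(x,t)\vert$ | $\vert\bar\xi(x,t)\vert$ | $\omega\times I$ | $\mathbb R^2$ |

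An integral without a domain is taken over $I$ if $\sigma=1,2$, and over $\omega\times I$ if $\sigma=\infty$. Thus $\int\bar\mu N(u)=\int_M\bar\mu\|u\|_Y$ in all cases.

Inequality (13) says that $(\bar\xi(t),\bar u(t))_E=\gamma\|\bar\xi(t)\|_{\mathbf L^{\sigma'}(\omega)}$. So $\bar\mu$ is finite a.e., and equality in Hölder's inequality gives

$$\|\bar\xi\|_Y\le\bar\mu,\qquad(\bar\xi,\bar u)_Y=\bar\mu\|\bar u\|_Y,\qquad\bar\mu\,(\gamma-N(\bar u))=0\qquad\text{a.e.}\tag{14}$$

In particular, $\bar\xi=\bar\mu\,\bar u/\|\bar u\|_Y$ on the subset $M^+$ of $M$ where $\bar u\ne0$. Likewise, $\bar\lambda=\bar u/\|\bar u\|_E$ on $I^+=\{t:\bar u(t)\ne0\}$.

Let $N'(v)$ be the pointwise directional derivative of $N$ at $\bar u$. Where $N(\bar u)=\gamma$, it equals $(\bar u,v)_Y/\gamma$ for $\sigma=2,\infty$. For $\sigma=1$ it equals

$$\int_{\{x:\,\bar u(x,t)\ne0\}}\frac{\bar u\cdot v}{|\bar u|}\,dx+\int_{\{x:\,\bar u(x,t)=0\}}|v|\,dx.$$

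The directional derivative of the cost is

$$J'(\bar u;v)=F'(\bar u)v+\beta\int_{I^+}(\bar\lambda,v)_E\,dt+\beta\int_{I\setminus I^+}\|v\|_E\,dt .$$

We use this formula for all $v\in X$. It defines a convex functional, which is lower semicontinuous by Fatou's lemma. By Corollary 3.4 it is finite exactly on $\mathbf S$. The cone

$$\mathcal T=\{v\in X:N'(v)\le0\text{ a.e. where }N(\bar u)=\gamma\}$$

is closed and convex. In all three cases the critical cone of [10] is

$$C_{\bar u}=\{v\in\mathbf S\cap\mathcal T:J'(\bar u;v)=0\}.$$

We introduce

$$D_1(u)=\beta\int_I\big[\|u\|_E-(\bar\lambda,u)_E\big]\,dt,\qquad D_2(u)=\int_M\big[\bar\mu\|u\|_Y-(\bar\xi,u)_Y\big],\qquad R(u)=\int\bar\mu\,(\gamma-N(u)).$$

By (12) and (14), the first two integrands are nonnegative. So is the third if $u$ is admissible. All three vanish at $\bar u$. We write $D_1^0$ and $D_2^0$ for the first two integrals restricted to $I\setminus I^+$ and $M\setminus M^+$, respectively.

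**Lemma 4.1.** (i) *If $u=\bar u+h\in\mathbf U_{\rm ad}$, then*

$$J(u)-J(\bar u)=\tfrac12F''(\bar u)h^2+D_1(u)+D_2(u)+R(u)+O(\|h\|^3).\tag{15}$$

(ii) *If $v\in\mathcal T$ and $J'(\bar u;v)\le0$, then $v\in C_{\bar u}$ and*

$$D_1^0(v)=D_2^0(v)=0,\qquad\bar\mu N'(v)=0\ \text{ a.e.}\tag{16}$$

**Proof.** (i) By (14), $\gamma\int\bar\mu=(\bar\xi,\bar u)_X$. Hence $D_2(u)+R(u)=-(\bar\xi,h)_X$. By (12), $D_1(u)=\beta j(u)-\beta j(\bar u)-(\beta\bar\lambda,h)_X$. Add these two identities and use (11).

(ii) The definitions give

$$J'(\bar u;v)=D_1^0(v)-(\bar\xi,v)_X,\qquad(\bar\xi,v)_X+D_2^0(v)=\int\bar\mu N'(v)\le0.$$

Thus $J'(\bar u;v)=D_1^0(v)+D_2^0(v)+\int(-\bar\mu N'(v))$. All three integrands are nonnegative, so they vanish. Hence $J'(\bar u;v)=0$, which also gives $v\in\mathbf S$. □

The second variations of $D_1$ and $D_2$, with values in $[0,\infty]$, are defined by

$$D_1''(v)=\beta\int_{I^+}\frac{\operatorname{dist}_E(v,\mathbb R\bar u)^2}{\|\bar u\|_E}\,dt,\qquad D_2''(v)=\int_{M^+}\bar\mu\,\frac{\operatorname{dist}_Y(v,\mathbb R\bar u)^2}{\|\bar u\|_Y}.$$

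In the notation of [10], $D_1''(v)=\beta j''(\bar u;v^2)$ and $F''(\bar u)v^2+D_1''(v)=J''(\bar u;v^2)$. We put

$$\mathcal Q(v)=F''(\bar u)v^2+D_1''(v)+D_2''(v)$$

and consider the growth condition

$$J(u)\ge J(\bar u)+\frac\kappa2\|u-\bar u\|^2\qquad\forall u\in\mathbf U_{\rm ad}\text{ with }\|u-\bar u\|\le\varepsilon.\tag{17}$$

For $\kappa=0$ it expresses local optimality in $X$.

**Theorem 4.2.** *Assume (3) and (8). Let $\mathbf K$ be the closed ball of radius $\gamma>0$ about zero in $\mathbf L^\sigma(\omega)$, with $\sigma\in\{1,2,\infty\}$, and let $\bar u\in\mathbf U_{\rm ad}$.*

(a) *If (17) holds with some $\kappa\ge0$ and $\varepsilon>0$, then $\bar u$ is stationary and $\mathcal Q(v)\ge\kappa\|v\|^2$ for all $v\in C_{\bar u}$.*

(b) *If $\alpha>0$, $\bar u$ is stationary, and $\mathcal Q(v)>0$ for all $v\in C_{\bar u}\setminus\{0\}$, then (17) holds with some $\kappa>0$ and $\varepsilon>0$.*

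Both parts use the following form of Pythagoras' theorem. In a Hilbert space, let $a\ne0$, $e=a/\|a\|$ and $b=a+\rho h$. Then

$$\big(\|b\|-(e,b)\big)\big(\|b\|+(e,b)\big)=\rho^2\operatorname{dist}(h,\mathbb Ra)^2.\tag{18}$$

For $a=\bar u$, the integrands of $D_1$ on $I^+$ and of $D_2$ on $M^+$ are the first factor multiplied by $\beta$ and $\bar\mu$, respectively.

**Proof of (a).** Stationarity follows from Theorem 3.3. Let $v\in C_{\bar u}$; we may assume $\mathcal Q(v)<\infty$. Below, $\rho$ runs through a null sequence in $(0,1)$.

*Step I. An admissible curve.* On $M^+$ write $v=c\bar u+v^\perp$ with $(v^\perp,\bar u)_Y=0$, and set

$$v_\rho=\max\{c,-\rho^{-1/2}\}\,\bar u+v^\perp.$$

Elsewhere set $v_\rho=v$. Then $\|v_\rho\|_Y\le\|v\|_Y$ and $v_\rho\to v$ a.e. in $M$. Consequently $v_\rho(t)\to v(t)$ in $E$ for almost all $t$, and $N(v_\rho-v)\to0$ a.e. Define

$$w_\rho=\bar u+\rho v_\rho,\qquad\delta_\rho=\frac{(N(w_\rho)-\gamma)^+}{\gamma\rho},\qquad u_\rho=\frac{w_\rho}{1+\rho\delta_\rho}.$$

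We have $N(u_\rho)=\min\{N(w_\rho),\gamma\}$ and $\|u_\rho(t)\|_E\le\|\bar u(t)\|_E+\|v(t)\|_E$. Hence $u_\rho\in\mathbf U_{\rm ad}$.

Pointwise, $N(w_\rho)=N(\bar u)+\rho N'(v)+o(\rho)$. Since $v\in\mathcal T$, this gives $\delta_\rho\to0$ a.e. Therefore

$$h_\rho:=\frac{u_\rho-\bar u}{\rho}=\frac{v_\rho-\delta_\rho\bar u}{1+\rho\delta_\rho}$$

satisfies $h_\rho(t)\to v(t)$ in $E$ for almost all $t$. Indeed, for $\sigma=1,2$ the factor $\delta_\rho$ does not depend on $x$. For $\sigma=\infty$ we have $\delta_\rho|\bar u|\le|v|$, and dominated convergence applies.

*Step II. The constraint terms.* The difference $v_\rho-v$ is pointwise a nonnegative multiple of $\bar u$, so $N'(v_\rho)\ge N'(v)$. Where $\bar\mu>0$, convexity, (14) and (16) give $N(w_\rho)\ge\gamma+\rho N'(v_\rho)\ge\gamma$. Thus $N(u_\rho)=\gamma$ there.

The integrand of $D_2$ is nonnegative and positively homogeneous, so $D_2(u_\rho)\le D_2(w_\rho)$. The set $M\setminus M^+$ contributes $\rho D_2^0(v)=0$ to $D_2(w_\rho)$. On $M^+$, the second factor of (18) with $b=w_\rho$ is at least $2(1-\sqrt\rho)\|\bar u\|_Y$. Altogether,

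$$R(u_\rho)=0,\qquad\frac2{\rho^2}D_2(u_\rho)\le\frac{D_2''(v)}{1-\sqrt\rho}.\tag{19}$$

*Step III. The sparsity term.* Let $\Phi_\rho(t)$ be the integrand of $2\rho^{-2}D_1(u_\rho)$. Let $\Phi\in L^1(I)$ be the integrand of $D_1''(v)$, extended by zero. We claim that $\Phi_\rho\to\Phi$ a.e. Only the case $\beta>0$ needs proof.

For $t\in I^+$ the claim follows from (18) and $h_\rho(t)\to v(t)$. For $t\notin I^+$, (16) gives $\|v(t)\|_E=(\bar\lambda(t),v(t))_E$. So $v(t)$ is a multiple of $\bar\lambda(t)=-\bar\varphi(t)/\beta$. This function is bounded, since $\bar\varphi(t)\in\mathbf H^2(\Omega)$ for almost all $t$. Hence, for small $\rho$, we have $u_\rho(t)=\rho v(t)$ and $\Phi_\rho(t)=0$.

*Step IV. Passage to the limit.* We redefine $u_\rho(t)=\bar u(t)$ at those times where

$$|\Phi_\rho(t)-\Phi(t)|+\|h_\rho(t)-v(t)\|_E^2>e^{-t},$$

and keep the notation $h_\rho$, $\Phi_\rho$ for the modified control. This preserves admissibility and (19). For almost every $t$ it affects only finitely many $\rho$, so the pointwise limits are unchanged. Now

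$$0\le\Phi_\rho(t)\le\Phi(t)+e^{-t},\qquad\|h_\rho(t)-v(t)\|_E^2\le\|v(t)\|_E^2+e^{-t}.$$

By dominated convergence, $h_\rho\to v$ in $X$ and $\int_I\Phi_\rho\,dt\to D_1''(v)$. For small $\rho$, (17), (15) and (19) yield

$$\kappa\|h_\rho\|^2\le F''(\bar u)h_\rho^2+\int_I\Phi_\rho\,dt+\frac{D_2''(v)}{1-\sqrt\rho}+O(\rho).$$

Letting $\rho\to0$ proves (a). □

**Proof of (b).** Suppose that the conclusion fails. Then there are controls $u_k=\bar u+\rho_kv_k\in\mathbf U_{\rm ad}$ with

$$\|v_k\|=1,\qquad0<\rho_k\to0,\qquad J(u_k)-J(\bar u)\le\rho_k^2/k.$$

Passing to a subsequence, we may assume that $v_k\rightharpoonup v$ in $X$. We may also assume that $\rho_k\|v_k\|_E\to0$ a.e. in $I$ and $\rho_k\|v_k\|_Y\to0$ a.e. in $M$.

Convexity of $N$ gives $v_k\in\mathcal T$, and hence $v\in\mathcal T$. Convexity of $j$ and (11) give $J'(\bar u;v_k)\le C\rho_k$, and hence $J'(\bar u;v)\le0$. By Lemma 4.1, $v\in C_{\bar u}$.

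On $M^+$ define the weights

$$m_n=\inf_{k\ge n}\frac{\bar\mu}{\|\bar u\|_Y+\rho_k\|v_k\|_Y}.$$

They increase to $\bar\mu/\|\bar u\|_Y$. Identity (18) implies

$$\frac2{\rho_k^2}D_2(u_k)\ge\int_{M^+}m_n\operatorname{dist}_Y(v_k,\mathbb R\bar u)^2\qquad\text{for }k\ge n.$$

As a functional of $v_k$, the right side is convex and, by Fatou's lemma, lower semicontinuous on $X$. It is therefore weakly lower semicontinuous. Let $k\to\infty$ and then $n\to\infty$. By monotone convergence,

$$\liminf_{k\to\infty}\frac2{\rho_k^2}D_2(u_k)\ge D_2''(v).$$

The same argument, with $(I^+,E,\beta)$ in place of $(M^+,Y,\bar\mu)$, gives this inequality for $D_1$.

Finally, divide (15) by $\rho_k^2/2$. Using $R(u_k)\ge0$, $F''(\bar u)v_k^2=\Psi(v_k)+\alpha$ and Theorem 3.2, we obtain

$$0\ge\Psi(v)+\alpha+D_1''(v)+D_2''(v)=\mathcal Q(v)+\alpha(1-\|v\|^2).$$

Both terms on the right are nonnegative. The first is positive if $v\ne0$, and the second is positive if $v=0$. This is a contradiction. □

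### 4.2. Cases σ = 2 and σ = ∞

Let $v\in C_{\bar u}$. Where $\bar\mu>0$, (14) and (16) give $\|\bar u\|_Y=\gamma$ and $(\bar u,v)_Y=0$. Hence

$$\mathcal Q(v)=F''(\bar u)v^2+\beta j''(\bar u;v^2)+\frac1\gamma\int_M\bar\mu\,\|v\|_Y^2.$$

This is the second variation $\frac{\partial^2\mathcal L}{\partial u^2}(\bar u,\bar\mu;v^2)$ of the Lagrangian in [10], with the same multiplier. Thus part (a) with $\kappa=0$ gives [10, Theorems 4.6 and 4.15], including the case $\alpha=0$. Part (b) gives [10, Theorems 4.7 and 4.16].

### 4.3. Case σ = 1

Here

$$\mathcal Q(v)=J''(\bar u;v^2)+\int_{M^+}\frac{\bar\mu(t)}{|\bar u|}\Big[|v|^2-\frac{(\bar u\cdot v)^2}{|\bar u|^2}\Big]\,dx\,dt\ \ge\ J''(\bar u;v^2).$$

So part (b) implies the sufficient condition of [10, Theorem 4.11], which assumes $J''(\bar u;v^2)>0$ on $C_{\bar u}\setminus\{0\}$.

That theorem also asserts that $J''(\bar u;v^2)\ge0$ on $C_{\bar u}$ at every local minimizer. When its proof checks admissibility, it writes the perturbed control on $M^+$ as a pointwise scalar multiple of $\bar u$. This requires $v$ to be parallel to $\bar u$ there. For such directions the extra integral vanishes, and part (a) confirms the assertion. In general it fails.

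**Proposition 4.3.** *Let $\sigma=1$, $\beta=0$, $y_0=0$, $\Omega=\{|x|<3\}$ and $\omega=\{1<|x|<2\}$. There are $\alpha,\gamma>0$ and bounded, exponentially decaying data $f_0,y_d$ with the following property. Some $\bar u\in\mathbf U_{\rm ad}$ satisfies (17) with $\kappa,\varepsilon>0$, while $J''(\bar u;v^2)<0$ for some $v\in C_{\bar u}$.*

These data satisfy all the hypotheses of [10].

**Proof.** We use polar coordinates $(r,\vartheta)$ and write $v=v_re_r+v_\vartheta e_\vartheta$. Fix $g\in C_c^\infty(0,3)$ with $g=1$ on $[1,2]$. For positive numbers $\Lambda,\alpha,s$, to be chosen in this order, put

$$\bar\varphi=-\Lambda e^{-t}g(r)\,e_\vartheta,\qquad\bar u=\min\{s,\Lambda e^{-t}/\alpha\}\,e_\vartheta,\qquad\gamma=s|\omega|,$$

$$f_0=-\chi_\omega\bar u,\qquad y_d=\partial_t\bar\varphi+\nu\Delta\bar\varphi.$$

Then $\bar y=0$ and $\bar\varphi$ solves (9). Moreover $\bar\xi=(\Lambda e^{-t}-\alpha s)^+e_\vartheta$, so $\bar u$ is stationary. The function $z=z_v$ solves the Stokes system, and

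$$\Psi(v)=\int_Q\Big[|z|^2+2\Lambda e^{-t}\Big(\frac gr-g'\Big)z_rz_\vartheta\Big]dx\,dt,\qquad D_2''(v)=\int_{\omega\times I}\Big(\frac{\Lambda e^{-t}}s-\alpha\Big)^+v_r^2\,dx\,dt.$$

In particular, $\Psi$ does not depend on $\alpha$ or $s$.

*Step I. Choice of $\Lambda$.* Take $0\ne\zeta\in C_c^\infty((1,2)\times I)$ and $\psi=\zeta(r,t)\cos(\vartheta+r)$. Define $z_r=r^{-1}\partial_\vartheta\psi$ and $z_\vartheta=-\partial_r\psi$. Then $z=z_v$ for the control $v=\partial_tz-\nu\Delta z$, which is supported in $\omega\times I$. Also

$$\int_0^{2\pi}z_rz_\vartheta\,d\vartheta=-\pi\zeta^2/r.$$

We fix $\Lambda$ so large that $\Psi(v)<0$.

*Step II. Choice of $\alpha$.* By Theorem 3.2, the minima

$$-\alpha_0=\min_{\|v\|\le1}\Psi(v)<0,\qquad-\alpha_1=\min_{\|v\|\le1,\ v_r=0}\Psi(v)\le0$$

are attained. Let $v^*$ be any minimizer of the first problem. If $\Pi$ is an orthogonal projection of $X$ with $\Psi(v^*-\Pi v^*)\le\Psi(v^*)$, then $\Pi v^*=0$. Otherwise $\|v^*-\Pi v^*\|<1$, and rescaling would give a value below $-\alpha_0$. We use this observation twice.

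First let $\Pi$ project onto the closure of $\{\nabla_x\phi:\phi\in C_c^\infty(\omega\times I)\}$. Such controls produce $z=0$. Hence $\operatorname{div}v^*=0$ in $\omega\times I$.

Next let $\Pi$ replace both polar components by their angular means. By rotational invariance, $z_{\Pi v}=\Pi z_v$. The component $z_r$ has zero angular mean, because $z$ is divergence free in the disc. So subtracting $\Pi z$ from $z$ leaves the second term of $\Psi$ unchanged and does not increase the first. Hence $v^*_\vartheta$ has zero angular mean.

If $v^*_r=0$, these two properties force $v^*=0$, which is impossible. Therefore $\alpha_1<\alpha_0$, and we fix $\alpha\in(\alpha_1,\alpha_0)$.

The zero angular mean gives $N'(v^*)=\int_\omega v^*_\vartheta\,dx=0$ and $J'(\bar u;v^*)=-(\bar\xi,v^*)_X=0$. Thus, for every $s$,

$$v^*\in C_{\bar u},\qquad J''(\bar u;(v^*)^2)\le\alpha-\alpha_0<0.$$

*Step III. Choice of $s$.* We claim that $\mathcal Q>0$ on $X\setminus\{0\}$ when $s$ is small. Otherwise there are $s_k\to0$ and unit vectors $v_k\rightharpoonup v$ such that

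$$\Psi(v_k)+\alpha+\int_{\omega\times I}\Big(\frac{\Lambda e^{-t}}{s_k}-\alpha\Big)^+(v_k)_r^2\,dx\,dt\le0.$$

The integral is at most $\alpha_0$, while its weight tends to infinity uniformly on bounded time intervals. Hence $v_r=0$. But $\Psi(v)\le-\alpha<-\alpha_1$, which contradicts the definition of $\alpha_1$. This proves the claim, and Theorem 4.2(b) gives (17). □

## 5. Appendix

**Proof of Lemma 2.3.** We use de Simon's theorem [13] in the following form. Let $\mathcal A$ be a positive definite self-adjoint operator in a Hilbert space $Z$, and let $f\in L^4(I;Z)$. Then the solution of $\zeta'+\mathcal A\zeta=f$, $\zeta(0)=0$, belongs to $L^4(I;D(\mathcal A))$.

Take $Z=D(A^{3/4})'$. The operator $\nu A$ extends to such an operator in $Z$, with domain $D(A^{1/4})$. Interpolation between $\mathbf H$, $\mathbf V=D(A^{1/2})$ and $D(A)$, followed by Sobolev's embedding, gives

$$D(A^{1/4})\subset\mathbf H^{1/2}(\Omega)\subset\mathbf L^4(\Omega),\qquad D(A^{3/4})\subset\mathbf H^{3/2}(\Omega)\cap\mathbf V\subset\mathbf W_4\subset\mathbf W_{p'}.$$

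So restriction maps $\mathbf W^{-1,p}(\Omega)$ and $\mathbf W_{p'}'$ continuously into $Z$.

Write $y_0=b+\eta(0)$ with $b\in\mathbf H$ and $\eta\in L^q(0,1;\mathbf W_p)\cap W^{1,q}(0,1;\mathbf W_{p'}')$. Multiply $\eta$ by a smooth cutoff which equals one near $t=0$ and zero near $t=1$, and extend it by zero. Then $\eta\in L^4(I;\mathbf W_p)\subset\mathbf L^4(Q)$, and

$$f=f_0-\eta'-\nu A\eta\in L^4(I;Z).$$

With the corresponding $\zeta$, the required solution is $y_S=e^{-\nu tA}b+\eta+\zeta$. Its first summand belongs to $\mathbf W(I)\subset\mathbf L^4(Q)$. □

**Proof of Lemma 2.4.** Test (6) with $w$. By (4), (2) and Young's inequality,

$$\frac d{dt}\|w\|_{\mathbf H}^2+\nu\|w\|_{\mathbf V}^2\le C\|g\|_{\mathbf V'}^2+C\|a\|^4_{\mathbf L^4(\Omega)}\|w\|^2_{\mathbf H}.$$

The coefficient $\|a\|^4_{\mathbf L^4(\Omega)}$ is integrable over $I$. Gronwall's lemma therefore bounds $w$ in $L^\infty(I;\mathbf H)\cap L^2(I;\mathbf V)$ by $C\|g\|_{L^2(I;\mathbf V')}$, and (2) gives the bound for $\|w\|_{2,4}$. Then (4) and the equation bound $w'$ in $L^2(I;\mathbf V')$, linearly in $g$ if $\theta=0$.

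The Galerkin approximations in the eigenbasis of $A$ obey the same estimates. A subsequence converges weakly in $\mathbf W(I)$ and strongly in $\mathbf L^2(\Omega\times(0,T))$ for every finite $T$. This suffices to pass to the limit in the quadratic term, and proves existence.

The difference of two solutions $w_1,w_2$ solves the linear homogeneous version of (6), with $a$ replaced by $a+\theta(w_1+w_2)/2$. By the estimate above it vanishes. □
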